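# Sharp Grid-Independent Convergence Rates for Sequential Downscaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fischer, Ermolieva, Ermoliev and van Velthuizen proved that their sequential downscaling method converges to the cross-entropy optimal allocation of crops to pixels, but gave no rate. We determine its worst-case rate over all grids. Suppose that the prior probabilities are at least $e^{-L}$, that the yields of each crop are positive and vary by a factor of at most $D$, and that the production targets stay attainable when multiplied by $1\pm\delta$. Then the Kullback–Leibler error after $k$ iterations is at most $5DL^2/(\delta^2k)$, and it also decays geometrically at a rate depending only on $DL/\delta$. For $D\ge4$, $L\ge3$ and small $\delta$, the first bound is optimal up to an absolute constant at all accuracies from a small constant down to $e^{-DL/(960\delta)}$. Any finer accuracy $\varepsilon$ takes $e^{\Theta(DL/\delta)}\ln(1/\varepsilon)$ iterations in the worst case. For consistent data with no margin but well-spread relative yields, the error is $O(k^{-1/3})$ down to the resolution of the grid, and this exponent is optimal.

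**Keywords:** Cross-entropy, downscaling, iterative scaling, iteration complexity.

## 1 Introduction

Agricultural statistics are collected for whole countries, while environmental models need them on a fine grid. The method of Fischer, Ermolieva, Ermoliev and van Velthuizen [7] starts from a prior allocation and corrects it alternately to match the production of each crop and the area of each pixel. Their main theorem [7, Proposition 1] states that the iterates converge to the cross-entropy optimal allocation, which is assumed to exist and to be positive. They also report running times roughly proportional to the size of the problem, which suggests that the number of iterations hardly depends on the grid.

The purpose of this paper is to find what the number of iterations does depend on. Three quantities suffice: the smallest prior probability, the variation of yields within a crop, and the margin by which the targets are attainable. The method itself is unchanged.

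Section 2 defines these quantities and reviews earlier results. Section 3 proves a bound of order $1/k$ and a geometric bound for positive data with a positive margin. Neither bound involves the number of pixels, the smallest area or the smallest target.

Section 4 constructs problems with five pixels and four crops on which the first bound is attained, up to a constant, in all parameters at once. They also show that the exponential time constant in the second bound is unavoidable. Section 5 replaces the margin by a condition on the spread of yields. Section 6 lists what remains open.

## 2 The Downscaling Problem and Earlier Results

### 2.1 Allocation of Crop Production

Let $a_i$ be the area of pixel $i=\overline{1,m}$ and $b_j$ the production of crop $j=\overline{1,n}$. Let $d_{ij}$ be the yields and $q_{ij}$ a prior with $\sum_jq_{ij}=1$. All these numbers are positive. The estimate $x^*$ minimizes $\sum x_{ij}\ln(x_{ij}/q_{ij})$ over $x\ge0$ subject to

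$$\sum_jx_{ij}=a_i,\quad i=\overline{1,m},\tag{1}$$

$$\sum_id_{ij}x_{ij}=b_j,\quad j=\overline{1,n}.\tag{2}$$

We choose the unit of area so that $\sum_ia_i=1$. Let $D$ bound the ratio of any two yields of the same crop. The unit in which a crop is measured affects neither the problem nor the allocations computed below, so we may assume

$$1\le d_{ij}\le D,\qquad q_{ij}\ge e^{-L},\qquad L\ge1.\tag{3}$$

Necessarily $L\ge\ln n$.

The data are *consistent* if (1), (2) have a nonnegative solution. They have *margin* $\delta\in(0,1/2]$ if they are consistent when $b$ is replaced by $(1+\delta)b$ and also when it is replaced by $(1-\delta)b$. By convexity, data with a margin are consistent. We put $R=L/\delta$, so that $R\ge2L\ge2$.

**Remark 1.** Under the assumption of [7] that a positive solution exists, the data have some positive margin unless the matrix $d$ has rank one. Indeed, a linear dependence among (1), (2) means $\lambda_i+d_{ij}\mu_j=0$ for all $i,j$, which forces rank one. Without such a dependence, a positive solution can be adjusted to any small change of $b$. Rank one is covered in Remark 3.

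Errors are measured by $\|x\|_1=\sum|x_{ij}|$ and by

$$K(x,y)=\sum\big(x\ln(x/y)-x+y\big),$$

where the sum runs over all entries. For probability distributions, Pinsker's inequality gives $\|x-y\|_1^2\le2K(x,y)$. For $u\in\mathbb R^m$ we write $\|u\|^2=\sum_ia_iu_i^2$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

### 2.2 Transportation Constraints

For $d_{ij}=1$ the method is the Sheleikhovskii or Sinkhorn procedure [2]. Franklin and Lorenz [8] proved a geometric rate. Dvurechensky, Gasnikov and Kroshnin [5] obtained a $1/k$ bound from an estimate of the oscillation of the dual variables, and Wang [15] proved the order $1/k$ for priors with zeros. These arguments use the invariance of the problem under a common shift of the multipliers, which general yields destroy.

### 2.3 General Linear Constraints

Csiszár [3] proved convergence for all consistent finite linear systems. When the dual optimum is attained, Luo and Tseng [13] give an eventually geometric rate, with constants depending on the instance. Eckstein and Lakhal [6] prove geometric rates governed by the angle between the constraint spaces. A related weighted problem, in which the total production is free, is studied in [11]. For such non-conservative transport, [16] bounds the iterations of a greedy variant that corrects one constraint at a time.

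The closest result is due to Peyré [14, Theorem 3.1]. For two blocks of constraints with matrix $A$, it bounds the dual gap by $8XU^2\|A\|_{1\to1}^2/k$. Here $X$ bounds the mass of the iterates and $U$ bounds the dual iterates in a quotient maximum norm, and both must be supplied separately. In the examples of Section 4, $U$ is at least of order $DR$, so this theorem gives no better than order $D^2R^2/k$. We show that the correct order is $DR^2/k$. I know of no earlier matching upper and lower bounds for the constraints (1), (2).

## 3 Convergence Rate of the Sequential Method

The procedure of [7] is as follows.

**Step 1:** Put $x^0_{ij}=a_iq_{ij}$.

**Step 2:** Given $x^k$, find the unique numbers $\beta_j^{k+1}$ with

$$\sum_id_{ij}x^k_{ij}e^{d_{ij}\beta_j^{k+1}}=b_j,\quad j=\overline{1,n}.\tag{4}$$

**Step 3:** Put $z^{k+1}_{ij}=x^k_{ij}e^{d_{ij}\beta_j^{k+1}}$ and $r_i^{k+1}=\sum_jz_{ij}^{k+1}$.

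**Step 4:** Put $x^{k+1}_{ij}=a_iz^{k+1}_{ij}/r^{k+1}_i$ and return to Step 2.

Write $E_k=K(x^*,x^k)$.

**Proposition 1.** *Let the data satisfy (3) and have margin $\delta$. Then for every $k\ge1$,*

$$\tfrac12\|x^k-x^*\|_1^2\le E_k\le\min\left\{\frac{5DL^2}{\delta^2k},\ L\big(1+e^{-12DL/\delta}\big)^{-k}\right\}.\tag{5}$$

The proof uses dual variables. For $\mu\in\mathbb R^n$ put

$$u_i(\mu)=\ln\sum_jq_{ij}e^{d_{ij}\mu_j},\qquad x_{ij}(\mu)=a_iq_{ij}e^{d_{ij}\mu_j-u_i(\mu)},\qquad E(\mu)=K(x^*,x(\mu)).$$

Let $\mu^k=\beta^1+\dots+\beta^k$ and $u^k=u(\mu^k)$. Then $\mu^0=0$, $u^0=0$ and

$$x^k=x(\mu^k),\qquad z^k_{ij}=a_iq_{ij}e^{d_{ij}\mu^k_j-u_i^{k-1}},\qquad r_i^k=a_ie^{u_i^k-u_i^{k-1}}.\tag{6}$$

If $x$ satisfies (2) and has row sums $\kappa a$, and if $y_{ij}=a_iq_{ij}e^{d_{ij}\nu_j-\pi_i}$, then expanding the logarithm gives

$$K(x,y)=K(x,x^0)-b\cdot\nu+\kappa\,a\cdot\pi+\sum y_{ij}-1.\tag{7}$$

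In particular, $E(\mu)=E_0-\Phi(\mu)$ with $\Phi(\mu)=b\cdot\mu-a\cdot u(\mu)$.

The first lemma needs no consistency. It applies the alternating minimization argument of Csiszár and Tusnády [4]; for $d_{ij}=1$ see [9], [1]. We include the proof because its identities are needed later.

**Lemma 1.** *Among the nonnegative solutions of (2), let $Z$ consist of those whose row sums $r$ minimize $K(r,a)$. All elements of $Z$ have the same row sums $r^*>0$. The sequence $z^k$ converges to the minimizer $z^*$ of $K(\cdot,x^0)$ on $Z$, and $x^k_{ij}\to a_iz^*_{ij}/r_i^*$. For consistent data both limits equal $x^*$, and*

$$K(x^*,z^k)=E_k+K(a,r^k)\le E_{k-1},\qquad E_0\le L.\tag{8}$$

**Proof.** Compactness and strict convexity show that $r^*$ exists and is unique. If $r_i^*=0$, moving a small amount $s$ of production to pixel $i$ changes $K(r,a)$ by a positive multiple of $s\ln s$ plus $O(s)$. This change is negative, so $r^*>0$.

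For $z\in Z$, Steps 2–4 give

$$K(z,x^k)-K(z,z^{k+1})=K(z^{k+1},x^k),\qquad K(z,z^k)-K(z,x^k)=K(r^*,r^k)-K(r^*,a).$$

By the log-sum inequality, $K(z^{k+1},x^k)\ge K(r^{k+1},a)\ge K(r^*,a)$. Hence

$$K(z,z^k)-K(z,z^{k+1})\ge K(r^*,r^k).$$

Thus $r^k\to r^*$, and any cluster point $z^*$ of $z^k$ lies in $Z$. The sequence $K(z^*,z^k)$ is nonincreasing and tends to zero along a subsequence, so $z^k\to z^*$.

The two identities also show that $K(z,x^0)-K(z,z^k)$ does not depend on $z\in Z$. Therefore $K(z,x^0)-K(z^*,x^0)\ge-K(z^*,z^k)\to0$, which proves minimality.

For consistent data $r^*=a$, and the identities give the first part of (8). The second part follows from $x^*_{ij}\le e^Lx^0_{ij}$. ∎

The next lemma adapts the telescoping estimate for gradient descent against an arbitrary comparison point, as used for example in [10]. The logarithmic step produces an extra term. The maximum norm enters only through this term, and only to the first power. This is the source of the linear dependence on $D$.

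**Lemma 2.** *For consistent data and any $\mu$, put $f^p=u(\mu)-u^p$ and $M_k=\max_{0\le p\le k}\|f^p\|_\infty$. Then*

$$kE_k+\tfrac12\|f^k\|^2\le kE(\mu)+\tfrac12\|u(\mu)\|^2+(1+M_k)L.\tag{9}$$

**Proof.** Let $\psi(s)=e^s-1-s$ and $s^-=\max(-s,0)$. Then

$$s^2\le(2+s^-)\psi(s).\tag{10}$$

This is clear for $s\ge0$. For $s=-t<0$ it reads $(2+t)e^{-t}\ge2-t$, which follows by differentiation.

Fix $p\ge1$ and put $\ell=u^p-u^{p-1}=f^{p-1}-f^p$. By (6), $r_i^p-a_i=a_i(\ell_i+\psi(\ell_i))$ and $K(a,r^p)=\sum a_i\psi(\ell_i)$. We have

$$K(x^*,z^p)-E(\mu)+K(z^p,x(\mu))=\sum_{i,j}(x^*_{ij}-z^p_{ij})\ln\frac{x_{ij}(\mu)}{z^p_{ij}}.$$

The logarithm equals $d_{ij}(\mu_j-\mu_j^p)-f_i^{p-1}$. Its first part contributes nothing, because $x^*$ and $z^p$ both satisfy (2). So

$$E_p\le K(x^*,z^p)\le E(\mu)+\sum_ia_i\big(\ell_i+\psi(\ell_i)\big)f_i^{p-1}.\tag{11}$$

Now $2\ell_if_i^{p-1}=(f_i^{p-1})^2-(f_i^p)^2+\ell_i^2$ and $f_i^{p-1}+\ell_i^-/2\le\max(f_i^{p-1},f_i^p)$. With (10), for $p\le k$ this gives

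$$E_p\le E(\mu)+\tfrac12\|f^{p-1}\|^2-\tfrac12\|f^p\|^2+(1+M_k)K(a,r^p).$$

Sum over $p$. By (8), $E_p\ge E_k$ and $\sum_pK(a,r^p)\le L$. ∎

Put $h_i(\mu)=\max_jd_{ij}\mu_j$ and $S(\mu)=\sum a_i|h_i(\mu)|$. By (3), each $h_i$ lies between $\bar\mu=\max_j\mu_j$ and $D\bar\mu$. Hence all $h_i$ have the same sign, and

$$|\bar\mu|\le S,\qquad S/D\le|h_i|\le DS,\qquad h_i-L\le u_i\le h_i.\tag{12}$$

Because of the common sign, the classical Slater bound on multipliers needs slack only in the single direction $b$.

**Lemma 3.** *If the data have margin $\delta$, then $x^*=x(\mu^*)$ for some $\mu^*$. At $\mu^*$ and at every $\mu^k$,*

$$S\le\tfrac32R,\qquad\sum_ia_i|u_i|\le2R,\qquad\|u\|_\infty\le2DR,\qquad\|u\|^2\le4DR^2.$$

**Proof.** At $\mu=\mu^k$ we have $\Phi(\mu)\ge0$ by (8), so $b\cdot\mu\ge a\cdot h-L$. Allocations producing $(1\pm\delta)b$ show that $(1\pm\delta)\,b\cdot\mu\le a\cdot h$.

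If $h\ge0$, then $S-L\le S/(1+\delta)$, so $S\le R+L$. If $h<0$, then $-S-L\le-S/(1-\delta)$, so $S\le R$. The other bounds follow from (12) and $L\le R/2$.

Since $u^k$ is bounded and $z^k$ satisfies (2), formula (6) shows that $\mu^k$ is bounded. By Lemma 1, any cluster point serves as $\mu^*$. ∎

The margin also gives a lower bound on curvature that does not depend on the grid.

**Lemma 4.** *Let the data have margin $\delta$, and put $Q(\lambda)=\min_{v\in\mathbb R^n}\sum x^*_{ij}(d_{ij}v_j-\lambda_i)^2$. Then $\|\lambda\|^2\le e^{9DR}Q(\lambda)$ for all $\lambda\in\mathbb R^m$.*

**Proof.** The function $\sqrt Q$ is a seminorm, and $Q(\lambda)\le\|\lambda\|^2$. Choose $l$ with $\mu_l^*=\max_j\mu_j^*$, and put $g_i=d_{il}$.

We first bound $Q(g)$ from below. Its minimizer $w_j=\sum_ix^*_{ij}d_{ij}g_i/\sum_ix^*_{ij}d_{ij}^2$ is positive, so $s_{ij}=g_i-d_{ij}w_j\le D$. For $y_{ij}=x^*_{ij}e^{4Rs_{ij}}$, Taylor's formula gives

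$$K(x^*,y)=\sum x^*_{ij}\psi(4Rs_{ij})\le8R^2e^{4DR}Q(g).$$

This $y$ has the form required in (7), with $\pi=u(\mu^*)-4Rg$. By Lemma 3, $a\cdot\pi\le-2R$.

Multiply an allocation producing $(1-\delta)b$ by $\kappa=1/(1-\delta)\le2$. The result $x'$ satisfies (2) and has row sums $\kappa a$. Also

$$K(x',x^0)\le\kappa L+\kappa\ln\kappa-\kappa+1\le\kappa L+\tfrac12.$$

Subtract (7) for $x'$ from (7) for $x^*$, and use $\kappa-1=\kappa\delta$:

$$K(x^*,y)\ge-K(x',x^0)-\kappa\delta\,a\cdot\pi\ge\kappa L-\tfrac12\ge\tfrac12.$$

Therefore $Q(g)^{-1/2}\le4Re^{2DR}$.

Next, both $d_{il}\mu_l^*$ and $h_i(\mu^*)$ lie between $\mu_l^*$ and $D\mu_l^*$. Hence $x^*_{il}\ge a_ie^{-L-DS}\ge a_ie^{-2DR}$. If $v$ is the minimizer for $\lambda$, column $l$ alone gives $\|\lambda-v_lg\|\le e^{DR}\sqrt{Q(\lambda)}$. Consequently

$$|v_l|\sqrt{Q(g)}\le\sqrt{Q(\lambda)}+\|\lambda-v_lg\|\le2e^{DR}\sqrt{Q(\lambda)}.$$

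Since $\|g\|\le D$, we obtain $\|\lambda\|\le9DRe^{3DR}\sqrt{Q(\lambda)}$. Finally, $81t^2\le e^{3t}$ for $t=DR\ge2$. ∎

**Proof of Proposition 1.** The left inequality is Pinsker's. Put $M=4DR$. Lemma 2 with $\mu=\mu^*$, together with Lemma 3, gives

$$kE_k\le2DR^2+(1+M)L\le5DR^2.$$

For the geometric bound, fix $p\ge1$ and put $F=K(x^*,z^p)$ and $\Delta=K(a,r^p)$. By (6),

$$s_{ij}:=\ln(z^p_{ij}/x^*_{ij})=d_{ij}v_j-\lambda_i,\qquad v=\mu^p-\mu^*,\quad\lambda=u^{p-1}-u(\mu^*).$$

Here $\|\lambda\|_\infty\le M$. Both $z^p$ and $x^*$ satisfy (2), so each column of $s$ has a nonnegative and a nonpositive entry. Hence $|v_j|\le M$ and $|s_{ij}|\le2DM$.

Since $F=\sum x^*_{ij}\psi(s_{ij})$, Lemma 4 and (10) give $\|\lambda\|^2\le GF$ with $G=(2+2DM)e^{9DR}$. For $\ell=u^p-u^{p-1}$, inequality (10) gives $\|\ell\|^2\le(2+M)\Delta$. Now (11) with $\mu=\mu^*$ yields

$$F\le\|\ell\|\,\|\lambda\|+M\Delta\le\tfrac12F+\tfrac12(2+M)G\Delta+M\Delta.$$

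With $t=DR\ge2$ we have $2DM\le4t^2$, so

$$(2+M)G+2M\le(2+4t)(2+4t^2)e^{9t}+8t\le e^{12t}.$$

By (8), $E_p\le F\le e^{12DR}(E_{p-1}-E_p)$. Iterating from $E_0\le L$ completes the proof. ∎

## 4 Worst-Case Data

Fix $D$, $L$ and $\delta$. Let $N(\varepsilon)$ be the supremum, over all $m,n$ and all data satisfying (3) with margin $\delta$, of the first $k$ with $E_k\le\varepsilon$. Define $N_1(\varepsilon)$ in the same way for $\|x^k-x^*\|_1\le\varepsilon$.

**Proposition 2.** *There are absolute constants $\delta_0,c,C>0$ such that the following hold for all $D\ge4$, $L\ge3$ and $\delta\le\delta_0$, with $\varepsilon_0=e^{-DL/(960\delta)}$.*

*(i) If $\varepsilon_0\le\varepsilon\le c$, then*
$$c\,\frac{DL^2}{\delta^2\varepsilon}\le N(\varepsilon)\le C\,\frac{DL^2}{\delta^2\varepsilon}.$$

*(ii) If $0<\varepsilon\le\varepsilon_0$, then*
$$c\,e^{DL/(960\delta)}\ln\frac1\varepsilon\le N(\varepsilon)\le C\,e^{12DL/\delta}\ln\frac1\varepsilon.$$

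*(iii) If $e^{-L/(960\delta)}\le\varepsilon\le c$, then*
$$c\,\frac{DL^2}{\delta^2\varepsilon^2}\le N_1(\varepsilon)\le C\,\frac{DL^2}{\delta^2\varepsilon^2}.$$

All the lower bounds come from one family of examples.

**Lemma 5.** *Let $D,L,\delta$ be as above, $1\le P\le D/2$ and $e^{-PR/960}\le\sigma\le1$. There are data with $m=5$, $n=4$, satisfying (3) with margin $\delta$, such that for all $k\ge0$,*

$$\|x^k-x^*\|_1\ge\frac{c_0\sigma}{P}\exp\Big(-\frac{C_0\sigma^2k}{PDR^2}\Big),\qquad E_k\ge\frac{c_0\sigma^2}{P}\exp\Big(-\frac{C_0\sigma^2k}{PDR^2}\Big).$$

**Proof.** Put $H=D/2$, $\gamma=60\delta$, $\rho=R/120$ and $\eta=\sigma/\rho$. Then $\gamma\rho=L/2$ and $\sigma\ge e^{-P\rho/8}$. We take $\delta_0$ so small that $\gamma\le1/2$ and $\rho$ exceeds the absolute constants required below. The data are as follows, where $\alpha\in[1/5,1/2]$ normalizes the total area.

| Pixel | Area | Yields of crops 1–4 | Prior proportional to |
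|---|---|---|---|
| 1 | $\alpha$ | $1,\ 1+\gamma,\ 4P,\ 4P$ | $e^{-L/2},1,1,1$ |
| 2 | $\alpha$ | $1+\gamma,\ 1,\ 4P,\ 4P$ | $1,e^{-L/2},1,1$ |
| 3 | $\alpha/P$ | $2P,\ 2P,\ P,\ P+\eta$ | $1,1,1,1$ |
| 4 | $\alpha/P$ | $2P,\ 2P,\ P+\eta,\ P$ | $1,1,1,1$ |
| 5 | $\alpha/H$ | $2H,\ 2H,\ H,\ H$ | $1,1,1,1$ |

Pixels 1 and 2 supply the margin and force multipliers of size $\rho$. Pixels 3 and 4 carry the error. Pixel 5 slows its correction by a factor of order $D$.

We have $q_{ij}\ge e^{-L/2}/4\ge e^{-L}$. The yields of each crop vary by a factor of at most $D$, so (3) holds after a change of units. We compute in the units of the table.

Let $\mu^*=-\rho(1,1,1,1)$, and define $b$ as the production of $x(\mu^*)$. Then $x^*=x(\mu^*)$ by (7). The data are invariant under exchanging the indices $1\leftrightarrow2$ and $3\leftrightarrow4$ of both pixels and crops. Hence $\mu_3^k=\mu_4^k$.

Put $\mu(t)=\mu^*+t(0,0,1,1)$ for $0\le t\le\rho/2$. Call crops 3, 4 *foreign* in pixels 1, 2, and call crops 1, 2 foreign in the other pixels. Comparing exponents shows that under $x(\mu(t))$ the foreign crops occupy a share of at most

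$$2e^{-P\rho/2}\ \text{ in each of pixels 1–4},\qquad2e^{-H\rho}\ \text{ in pixel 5}.\tag{13}$$

*The margin.* Both $Y=b_1+b_2$ and $Y'=b_3+b_4$ are at most $9\alpha$. Since $\gamma\rho=L/2$, the four entries $x^*_{ij}$ with $i,j\le2$ are equal, and by (13) they are at least $\alpha/3$. We modify $x^*$ symmetrically, so only the two totals need to be matched.

To reach $(1-\delta)Y'$, move area $\delta Y'/H$ in pixel 5 from crops 3, 4 to crops 1, 2. To reach $(1+\delta)Y'$, move total area $\delta Y'/(4P)$ from the cells $(1,1)$ and $(2,2)$ to crops 3, 4 in the same pixels. In either case the production of crops 1, 2 then misses its target by at most $27\delta\alpha$, and each of the four entries is still at least $\alpha/4$.

Exchanging area between crops 1 and 2 in pixels 1 and 2 changes that production by any amount up to $\pm\gamma\alpha/2=\pm30\delta\alpha$. So the data have margin $\delta$.

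*The slow direction.* Let $\varphi(t)$ be the total production of crops 3, 4 under $x(\mu(t))$. Then $\varphi'(t)=\sum_ia_iV_i$, where $V_i$ is the variance of $d_{ij}\mathbf 1_{j\ge3}$ under the crop shares of pixel $i$. Bound $V_i$ by the mean square deviation from $0$ in pixels 1, 2, from $P$ in pixels 3, 4, and from $H$ in pixel 5. By (13),

$$0\le\varphi'(t)\le2\eta^2/P+68P^2e^{-P\rho/2}+2He^{-H\rho}\le C_1\eta^2/P.$$

The last step uses $\eta^2/P\ge e^{-P\rho/4}/(P\rho^2)$ and the boundedness of $P^3\rho^2e^{-P\rho/4}$ and $H^2\rho^2e^{-3H\rho/4}$.

Apply Step 2 to $x(\mu(t))$. Since $\varphi(t)\ge\varphi(0)=Y'$, it gives $\beta_3=\beta_4=-\beta\le0$. Keeping only pixel 5,

$$\frac{1-e^{-H\beta}}{10}\le\sum_{i,\,j\ge3}d_{ij}x_{ij}(\mu(t))\big(1-e^{-d_{ij}\beta}\big)=\varphi(t)-\varphi(0)\le\frac{C_1\eta^2t}{P}.$$

The right side is at most $C_1/\rho\le1/20$, so $H\beta\le2(1-e^{-H\beta})$. Therefore

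$$\beta\le\theta t,\qquad\theta=\frac{20C_1\eta^2}{PH}\le\frac12.$$

*Comparison.* Let $T$ be the map $\mu^k\mapsto\mu^{k+1}$. It is defined by

$$\sum_ia_iq_{ij}d_{ij}e^{d_{ij}T_j(\mu)-u_i(\mu)}=b_j.$$

Since $u$ is increasing, $T$ preserves the coordinatewise order, as is well known for $d_{ij}=1$. Thus $T(\mu(t))\ge T(\mu^*)=\mu^*$. Use this in coordinates 1, 2, and use $\beta\le\theta t$ in coordinates 3, 4. We get $T(\mu(t))\ge\mu((1-\theta)t)$.

As $\mu^0=0\ge\mu(\rho/2)$, induction gives $\mu^k\ge\mu((1-\theta)^k\rho/2)$. Hence

$$\ln\frac{x^*_{33}}{x^*_{34}}=\sigma,\qquad\ln\frac{x^k_{33}}{x^k_{34}}=-\eta\mu_3^k\le\sigma-\frac\sigma2(1-\theta)^k.$$

Let $\xi=\sum_j|x^k_{3j}-x^*_{3j}|/a_3$. Under $x^*$, crops 3 and 4 each have a share of at least $1/5$ in pixel 3. So if $\xi\le1/10$, the two logarithms differ by at most $10\xi$. In all cases, therefore, $\xi\ge\sigma(1-\theta)^k/20$.

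Finally, $\|x^k-x^*\|_1\ge a_3\xi$, and $E_k\ge a_3\xi^2/2$ by Pinsker's inequality in pixel 3. The lemma follows because $1-\theta\ge e^{-2\theta}$ and $\theta$ is an absolute multiple of $\sigma^2/(PDR^2)$. ∎

**Proof of Proposition 2.** The upper bounds follow from (5). In (ii) we also use $\ln L\le DR\le960\ln(1/\varepsilon)$.

We may assume $c_0\le1$. For $\tau\in[\varepsilon_0,1]$ take $P=\min(D/2,1/\tau)$ and $\sigma=\sqrt{P\tau}$. Either $\sigma=1$, or $P=D/2$ and $\sigma\ge\sqrt{\varepsilon_0}=e^{-PR/960}$. So Lemma 5 applies and gives

$$N(\varepsilon)\ge\frac{DR^2}{C_0\tau}\ln\frac{c_0\tau}{\varepsilon}.$$

For (i), take $\tau=e\varepsilon/c_0$. For (ii), take $\tau=\varepsilon_0$ if $\varepsilon\le(c_0\varepsilon_0)^2$. Otherwise $\ln(1/\varepsilon)\le CDR$, and the claim follows from $N(\varepsilon)\ge N(\varepsilon_0)$ and (i). For (iii), use the first bound of Lemma 5 with $P=1$ and $\sigma=e\varepsilon/c_0$. ∎

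**Remark 2.** Letting $\delta\to0$ shows that no bound on $E_k$ tending to zero can depend only on $D$ and $L$, even for five pixels and four crops. For transportation constraints such a bound exists [8].

## 5 Fine Grids without a Margin

Targets may lie on the frontier of what the land can produce. A grid-independent rate survives if no two crops have nearly the same yield ratio on a large area.

Let $n\ge2$, $\Lambda\ge1$ and $0<\tau_0\le1$. Call the yields *$(\Lambda,\tau_0)$-spread* if, for all $j\ne l$ and $\tau\ge\tau_0$, the pixels with $\ln(d_{ij}/d_{il})$ in any given interval of length $2\tau$ have total area at most $\Lambda\tau$. The number $\tau_0$ represents the resolution of the grid.

The exponent $1/3$ below comes from a thin layer of nearly tied pixels. A similar mechanism is known in softmax classification [12].

**Proposition 3.** *For all consistent data satisfying (3) with $(\Lambda,\tau_0)$-spread yields, and all $k\ge1$,*

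$$E_k\le46\,n^2\Lambda D^2L^2\max(k^{-1/3},\tau_0).$$

*For every even $m$ there are such data with $n=D=2$, $L=1$, $\Lambda=5$ and $\tau_0=1/m$ for which $E_k\ge ck^{-1/3}$ whenever $1\le k\le cm^3$.*

**Lemma 6.** *For consistent data satisfying (3), any $\mu$ and any $k\ge1$, put $B=(2kE(\mu)+\|u(\mu)\|^2)^{1/2}$. Then*

$$E_k\le\frac{B^2+34D^2L^2}{k},\qquad\|u^k\|\le2B+16DL.$$

**Proof.** In the notation of Lemma 2, let $V=\max_{0\le p\le k}\|f^p\|$. Then $\|u(\mu)\|\le V$ and $\|u^p\|\le2V$ for $p\le k$. By (12), $\|u(\nu)\|_\infty\le D\|u(\nu)\|+2DL$ for every $\nu$. Hence $1+M_k\le3DV+5DL$.

Applying (9) at each $p\le k$ gives $V^2\le B^2+6DLV+10D^2L^2$, so $V\le B+8DL$. Substituting in (9),

$$kE_k\le\tfrac12B^2+3DLB+29D^2L^2\le B^2+34D^2L^2.\qquad∎$$

**Proof of Proposition 3.** Put $t=L\min(k^{1/3},1/\tau_0)$. By Lemma 1 we can choose $\nu=\mu^p$ with $E(\nu)\le1/t$. Let $\mu=\nu$ if $S(\nu)\le t$, and $\mu=t\nu/S(\nu)$ otherwise. By (12), $\|u(\mu)\|\le\sqrt D\,t+L\le2\sqrt D\,t$. We claim that

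$$E(\mu)\le4n^2\Lambda DL^2/t.\tag{14}$$

Only the case $S(\nu)>t$ needs proof. Let $y_i$ be the difference between the two largest of the numbers $d_{ij}\mu_j$ in pixel $i$. The function $b\cdot\mu-a\cdot h(\mu)$ is positively homogeneous, and it is nonpositive by consistency. Therefore

$$E(\mu)-E(\nu)=\Phi(\nu)-\Phi(\mu)\le\sum_ia_i\big[(h_i-u_i)(\nu)-(h_i-u_i)(\mu)\big].$$

If $j$ attains $h_i$, then $(h_i-u_i)(\nu)\le-\ln q_{ij}$ and $(h_i-u_i)(\mu)\ge\max\{0,-\ln(q_{ij}+e^{-y_i})\}$. So the bracket is at most $\min(L,e^{L-y_i})$.

Let $A(y)$ be the area of the pixels with $y_i\le y$. Suppose that $L\le y\le t/(2D)$ and $y_i\le y$. Since $|h_i(\mu)|\ge t/D$, the two leading crops $j,l$ of pixel $i$ satisfy

$$|\ln(d_{ij}/d_{il})-\ln(\mu_l/\mu_j)|\le2Dy/t.$$

Here $2Dy/t\ge\tau_0$. Summing over unordered pairs of crops gives $A(y)\le n^2\Lambda Dy/t$. For $y>t/(2D)$ this bound is trivial. Hence

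$$E(\mu)-E(\nu)\le LA(L)+\int_L^\infty e^{L-y}A(y)\,dy\le\frac{n^2\Lambda D}{t}(L^2+L+1),$$

which proves (14). Lemma 6 now gives the upper bound.

For the lower bound take $a_i=1/m$, $q_{ij}=1/2$, $d_{i1}=1+i/m$ and $d_{i2}=1$. An interval of length $2\tau$ contains at most $4\tau m+1$ of the numbers $\ln d_{i1}$, so the yields are $(5,1/m)$-spread.

Let $b$ be the production obtained by giving the pixels $i>m/2$ to crop 1 and the others to crop 2. This allocation is the only feasible one: $b_2$ fixes the area of crop 1, and $b_1$ is the largest production possible on that area.

For $k\le m^3$, the point $\mu$ chosen above has $B\le Ck^{1/3}$. By Lemma 6 and (12), $\mu_1^k\le W:=C_2k^{1/3}$ with some $C_2\ge1$.

Put $\omega_i=d_{i1}\mu_1^k-\mu_2^k$. For each integer $1\le s\le m/(2W)$, the pixels $i=m/2+s$ and $i'=m/2+1-s$ satisfy $\omega_i-\omega_{i'}\le1$. Their contribution to $E_k$ is

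$$\frac{\ln(1+e^{-\omega_i})+\ln(1+e^{\omega_{i'}})}{m}\ge\frac{\ln(1+e^{-1/2})}{m}.$$

If $2W\le m$, there are at least $m/(4W)$ such pairs, and so $E_k\ge ck^{-1/3}$. ∎

**Remark 3.** Suppose that the data are consistent and $d_{ij}=s_it_j$ with positive $s_i,t_j$. Subtracting $(\max_lt_l\mu_l)/t_j$ from each $\mu_j$ leaves $x(\mu)$ unchanged and makes $h=0$, so that $\|u(\mu)\|\le L$. Apply Lemma 6 to $\mu^p$ shifted in this way, and let $p\to\infty$. This gives $E_k\le35D^2L^2/k$. By Remark 1, every problem with positive data covered by [7, Proposition 1] therefore has an explicit bound of order $1/k$.

## 6 Concluding Remarks

As long as $D$, $L$ and $\delta$ stay fixed, the number of iterations needed for a given accuracy stays bounded as the grid is refined. This accounts for the scaling reported in [7]. The small iteration counts observed there are far below the worst case, and our bounds do not explain them.

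All results assume positive yields and priors and an exact solution of (4). Zero yields would require a replacement for (12). In the geometric regime of Proposition 2(ii), the logarithm of the time constant is determined only up to an absolute factor. For inconsistent data, Lemma 1 identifies the limit, but we give no rate of convergence of the allocations to it.

## References

[1] Baradat, A., Ventre, E. (2022): Convergence of the Sinkhorn Algorithm when the Schrödinger Problem Has No Solution. arXiv:2207.02977.

[2] Bregman, L.M. (1967): Proof of the Convergence of Sheleikhovskii's Method for a Problem with Transportation Constraints. USSR Computational Mathematics and Mathematical Physics 7/1, 191–204.

[3] Csiszár, I. (1975): I-Divergence Geometry of Probability Distributions and Minimization Problems. Annals of Probability 3, 146–158.

[4] Csiszár, I., Tusnády, G. (1984): Information Geometry and Alternating Minimization Procedures. Statistics and Decisions, Supplement 1, 205–237.

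[5] Dvurechensky, P., Gasnikov, A., Kroshnin, A. (2018): Computational Optimal Transport: Complexity by Accelerated Gradient Descent Is Better than by Sinkhorn's Algorithm. Proceedings of ICML 2018.

[6] Eckstein, S., Lakhal, A. (2025): Exponential Convergence of General Iterative Proportional Fitting Procedures. arXiv:2502.20264.

[7] Fischer, G., Ermolieva, T., Ermoliev, Y., van Velthuizen, H. (2006): Sequential Downscaling Methods for Estimation from Aggregate Data. Interim Report IR-06-002, IIASA, Laxenburg.

[8] Franklin, J., Lorenz, J. (1989): On the Scaling of Multidimensional Matrices. Linear Algebra and Its Applications 114/115, 717–735.

[9] Gietl, C., Reffel, F.P. (2013): Accumulation Points of the Iterative Proportional Fitting Procedure. Metrika 76, 783–798.

[10] Ji, Z., Telgarsky, M. (2018): Risk and Parameter Convergence of Logistic Regression. arXiv:1803.07300.

[11] Kováčová, G., Menz, G., Patel, N. (2025): Non-conservative Optimal Transport. arXiv:2510.03332.

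[12] Kühn, M., Thelge, Y., Rosenow, B. (2026): A Boundary-Layer Mechanism for One-Third Scaling in Online Softmax Classification. arXiv:2605.22341.

[13] Luo, Z.-Q., Tseng, P. (1992): On the Convergence of the Coordinate Descent Method for Convex Differentiable Minimization. Journal of Optimization Theory and Applications 72, 7–35.

[14] Peyré, G. (2026): Robust Sublinear Convergence Rates for Iterative Bregman Projections. arXiv:2602.01372.

[15] Wang, G. (2026): Sharp O(1/k) Convergence Rate for the Sinkhorn Algorithm via a Local Analysis. arXiv:2606.28973.

[16] Non-Conservative Sinkhorn: Optimal Transport with Dissipation. Preprint, arXiv:2612.40052.
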